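\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Rad}{\widehat{\mathfrak R}}
\newcommand{\Rw}{\mathfrak R}
\newcommand{\eps}{\varepsilon}
\newcommand{\relu}{\operatorname{ReLU}}
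\newcommand{\fat}{\operatorname{fat}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\setlist{leftmargin=1.8em,itemsep=1.5pt,topsep=2pt}

\title{Brownian Heads on Wide ReLU Layers:\\
The Exact Width Exponent and a Transition at Dimension Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mohammadigohari and M\"ucke bound the Rademacher complexity of a
L\'evy--Brownian head whose ReLU representation is selected on the training
sample. For a spectrally normalized last layer with $d$ inputs and $m$ units,
their bound grows like $m^{3/4}/\sqrt n$ at fixed $d$. We determine exactly how
far this exponent can be lowered. Up to powers of $\log n$, and uniformly over
$2\le d\le\min\{m,n\}$, the worst-case complexity is
\[
 \sqrt{d/n}\;\min\{m,n/d\}^{\alpha_d},
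 \qquad \alpha_d=\max\Bigl\{0,\ \frac14-\frac1{d-1}\Bigr\}.
\]
Width therefore costs at most logarithms up to dimension five, and a power from
dimension six on. In fixed dimension, the lower bound uses one weight matrix and
one head, selects only the biases, and holds for uniformly random inputs on the
sphere. The matching upper bound rests on the convex geometry of the sample,
since projected threshold traces provably overestimate the rate. The same
exponent governs the last layer of a network of any fixed depth, and the minimax
excess risk under absolute loss.
\end{abstract}

\section{Introduction and Related Work}
\label{sec:intro}

A predictor that applies a kernel head to learned features has two sources of
capacity: the head itself, and the choice of features.
\citet{MM2026} separate them for predictors
\[
 f(x)=\inner{a}{\Phi_q(z(x))}_{\cH_q},\qquad \norm{a}_{\cH_q}\le B,
\]
where $z$ is a ReLU network with $m$ outputs and $\Phi_q$ is the feature map of
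the additive ($q=1$) or L\'evy--Brownian ($q=2$) kernel. If $z$ is fixed and has
bounded activations, the Rademacher complexity on $n$ points is
$O(B/\sqrt n)$ for every $m$. If $z$ is selected on the sample from a depth-$L$
family with $P$ parameters, their Corollary~3.4 gives, for $q=2$,
\begin{equation}
 \Rad_S\lesssim B\sqrt R\,\min\Bigl\{1,\ m^{1/4}
 \sqrt{(P+m)L\log(e(P+m))/n}\Bigr\},
 \label{eq:source}
\end{equation}
where $R$ is the activation radius implied by the layer norms. Their lower bounds
are sharp for prescribed threshold traces and envelopes, but, as they note, not
under all the architectural constraints together.

A last layer with $d$ inputs contributes $m(d+1)$ parameters. So
\eqref{eq:source} grows like $m^{3/4}/\sqrt n$ and is trivial once
$m\ge n^{2/3}$. One might expect all of this growth to be removable, because a
linear head on a layer of spectral norm one has complexity $O(\sqrt{d/n})$ at
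every width. We show that for the L\'evy--Brownian head this expectation is
correct, up to logarithms, exactly when $d\le5$. Table~\ref{tab:rates} gives
some values.

\begin{table}[h]
\centering\small
\caption{The L\'evy--Brownian head on one normalized layer at fixed $d$, up to
logarithms. The width exponent is the power of $m$ that multiplies $n^{-1/2}$.}
\label{tab:rates}
\begin{tabular}{lccccc}
\toprule
 & Bound \eqref{eq:source} & \multicolumn{4}{c}{Exact value}\\
\cmidrule(l){3-6}
 & any $d$ & $2\le d\le5$ & $d=6$ & $d=9$ & limit $d\to\infty$\\
\midrule
Width exponent & $3/4$ & $0$ & $1/20$ & $1/8$ & $1/4$\\
Rate for $m\ge n$ & $1$ & $n^{-1/2}$ & $n^{-9/20}$ & $n^{-3/8}$ & $n^{-1/4}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item We construct normalized layers on which the L\'evy--Brownian head has
complexity of order at least $m^{1/4-1/(d-1)}/\sqrt n$ for $m\le n$. For $d\ge6$,
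no improvement of \eqref{eq:source} can be both width-free and of order
$n^{-1/2}$; see Theorem~\ref{thm:lower}.
\item We prove a matching upper bound for all samples, with universal constants
and no $\log m$ factor; see Theorem~\ref{thm:upper}. It is based on an entropy
bound for distances between hidden states; see Proposition~\ref{prop:entropy}.
\item We transfer the exponent to deep networks and to minimax excess risk; see
Corollaries~\ref{cor:deep} and~\ref{cor:minimax}.
\end{itemize}

\paragraph{Related work.}
\textbf{Brownian and learned kernels.}
The closest work is \citet{MM2026}, whose model and normalization we adopt.
Threshold decompositions of Brownian chaos also appear in
\citet{Mohammadigohari2026}. \citet{YingCampbell2010} control kernel selection by
the pseudodimension of the kernel family, which here grows with $m$.
\citet{FollainBach2025} learn mixtures of Brownian kernels on one-dimensional
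projections and obtain the width-free rate $\min\{(d/n)^{1/2},n^{-1/6}\}$ up to
logarithms. Their kernel is additive over units, so it corresponds to $q=1$.

\noindent\textbf{Norm-based bounds.}
A linear head on one ReLU layer has complexity $O(\norm W_F/\sqrt n)$
\citep{Neyshabur2015,Golowich2018}. \citet{Vardi2022} show that spectral control
alone does not remove the width when the input dimension may grow. For arbitrary
Lipschitz heads, the sample complexity can be exponential
\citep{DanielyGranot2024,MagenShamir2023}. The L\'evy--Brownian head behaves like
neither. It pays for width in fixed dimension, yet its complexity never exceeds
$(d/n)^{1/4}$ by more than logarithms.

\noindent\textbf{Convex geometry and proof tools.}
Switching disjoint spherical caps on and off is the classical way to bound the
entropy of convex sets from below \citep{Dudley1974,Bronshtein1976}. Our first
construction realizes this idea within the norm constraints.
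Lemma~\ref{lem:exposed} borrows the projection onto an outer sphere from
\citet{Dudley1974} and \citet{BronshteinIvanov1975}. Margin bounds for polyhedra,
such as those of \citet{Gottlieb2021}, grow with the number of facets.
Lemma~\ref{lem:squares} adapts the chaining for smooth losses of
\citet{Srebro2010}. We also use ball growing
\citep{AwerbuchPeleg1990,LinialSaks1993} and the Gaussian mixture formula of
\citet{Schoenberg1938}.

\textbf{Notation.}
Unlabeled norms are Euclidean or Hilbert norms, $e_v$ is a coordinate vector, and
$g_I$ is the restriction of $g\in\R^n$ to $I\subseteq[n]=\{1,\dots,n\}$. The signs
$\eps_i$ are independent and uniform. We put $\Lambda=\log(en)$. With $C$ a
universal constant, $a\lesssim b$ means $a\le Cb$, and $a\lessapprox b$ means
$a\le C\Lambda^Cb$. Neither symbol hides any dependence on $d$ or $m$.

\section{Brownian Geometry and the Width-Free Baseline}
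\label{sec:baseline}

We set up the worst-case complexity and record the additive case for comparison.

The Brownian kernels on $\R^m$ are
$K_q(u,u')=\frac12(\norm u_q+\norm{u'}_q-\norm{u-u'}_q)$. Their canonical
features satisfy
\begin{equation}
 \Phi_q(0)=0,\qquad \norm{\Phi_q(u)-\Phi_q(u')}^2=\norm{u-u'}_q.
 \label{eq:isometry}
\end{equation}
For a family $\cZ$ of representations, let $\cF^{(q)}_{\cZ,B}$ consist of the maps
$x\mapsto\inner a{\Phi_q(z(x))}$ with $z\in\cZ$ and $\norm a\le B$. On a sample
$S=(x_i)_{i=1}^n$, duality gives
\begin{equation}
 \Rad_S(\cF^{(q)}_{\cZ,B})
 :=\frac1n\E\sup_{f\in\cF^{(q)}_{\cZ,B}}\sum_i\eps_if(x_i)
 =\frac Bn\E\sup_{z\in\cZ}\Bigl\|\sum_i\eps_i\Phi_q(z(x_i))\Bigr\|.
 \label{eq:dual}
\end{equation}
Write $\cF^{(q)}_{d,m}$ for this class when $B=1$ and $\cZ$ is the normalized layer
\[
 \bigl\{x\mapsto\relu(Wx+b):\ W\in\R^{m\times d},\
 \norm W_{q\to q}\le1,\ \norm b_q\le1\bigr\},
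\]
and define
\[
 \Rw_q(n,m,d)=\sup\bigl\{\Rad_S(\cF^{(q)}_{d,m}):\
 \norm{x_i}_q\le1\text{ for all }i\in[n]\bigr\}.
\]
Since \eqref{eq:dual} is continuous in $S$ for this family, requiring distinct
inputs does not change the supremum.

\begin{proposition}[Additive baseline]
\label{prop:additive}
For $d\le n$ and every $m\ge1$,
\[
 \tfrac14\sqrt{d/n}\le\Rw_1(n,m,d)\lesssim\sqrt{d\Lambda/n}.
\]
\end{proposition}

This is the analogue of the dimension-dependent bound of \citet{FollainBach2025}.
A short proof is in Appendix~\ref{app:additive}. Width is free here because the
squared norm in \eqref{eq:dual} is a sum over units. For $q=2$, the kernel couples
the units.

\section{Same-Sample Selection of a Wide Layer}
\label{sec:main}

For $2\le d\le n$ and $m\ge1$, set
\[
 \alpha_d=\max\Bigl\{0,\frac14-\frac1{d-1}\Bigr\},\qquad
 \mu=\min\{m,n/d\},\qquad
 \Psi(n,m,d)=\mu^{\alpha_d}\sqrt{d/n}.
\]
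A class \emph{shatters $x_1,\dots,x_N$ at level $h$} if, for every
$\tau\in\{0,1\}^N$, it contains an $f$ with $f(x_i)=h\tau_i$ for all $i$.

\paragraph{Why norm control alone is insufficient.}
The sphere contains $k$ disjoint caps of height about $k^{-2/(d-1)}$. Assign to
each cap one unit with weight norm $k^{-1/2}$, and let its bias switch it on or
off. The center of cap $v$ is then mapped to $0$ or to $\delta e_v$, with $\delta$
about $k^{-1/2-2/(d-1)}$. The features $\Phi_1(\delta e_v)$ are orthogonal, but the
features $\Phi_2(\delta e_v)$ have pairwise correlation $1-1/\sqrt2$. A single
L\'evy--Brownian head of norm one can therefore take a value of order
$\sqrt\delta$ at all of them.

\begin{theorem}[Width lower bound]
\label{thm:lower}
Let $d\ge2$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For each $k\le m$, the class $\cF^{(2)}_{d,m}$ shatters $k$ points of
$\Sph^{d-1}\cap\R_+^d$ at a level $h\gtrsim k^{-1/4-1/(d-1)}$. One weight matrix
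and one head serve for all $2^k$ patterns.
\item If $S$ consists of $n$ independent uniform points of $\Sph^{d-1}$, then
\[
 \E_S\Rad_S(\cF^{(2)}_{d,m})\ge c_d\min\{m,n\}^{\alpha_d}/\sqrt n,
\]
where $c_d>0$ depends only on $d$. Again only the biases need to vary.
\item If $d\le\min\{m,n\}$, then
$\Rw_2(n,m,d)\gtrsim\Psi(n,m,d)/\sqrt{\min\{d,\Lambda\}}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For large $d$, part (c) uses a second
construction, in which each unit stores many labels.

\paragraph{Why threshold traces miss the rate.}
Take $k=\min\{m,n\}$ in part (a) and repeat the cap centers evenly. Thresholding
the sum of the activations produces every subset of the centers. The projected
trace complexity in Theorem~3.2 of \citet{MM2026} is thus at least
$\frac14\sqrt{k/n}$, by Lemma~\ref{lem:repeat}. That theorem cannot give a width
exponent below $1/2$, even with its Gaussian envelope replaced by the activation
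radius. The coordinate traces are halfspaces and have complexity
$O(\sqrt{d/n})$, which is too small to be an upper bound when $d\ge6$.

\paragraph{From convex geometry to hidden distances.}
To show that the caps are extremal, we bound the complexity of distances between
hidden states at each scale $r$. Put
\[
 \kappa=\frac{d-1}{d+3},\qquad N_r=d\min\{m,\ 1+r^{-2\kappa}\}.
\]
In the cap construction, $r^{-2\kappa}$ is the number of caps for which $\delta$
is about $r$. Fix a sample in the Euclidean unit ball. Let $\cU_r$ be the set of
vectors
\[
 \bigl(\min\{\norm{z(x_i)-z(x_o)},\,r\}\bigr)_{i\in[n]},
\]
where $o\in[n]$ and $z(x)=\relu(Wx+b)$, with $W\in\R^{m\times d}$,
$\norm W_F^2\le d$ and $b$ arbitrary. Let $\cN(\cdot,\gamma)$ denote covering
numbers in the maximum norm.

\begin{proposition}[Entropy of truncated hidden distances]
\label{prop:entropy}
For $2\le d\le n$, $r\ge1/n$ and $0<\gamma\le r$,
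\[
 \log\cN(\cU_r,\gamma)\lesssim N_r\,(r/\gamma)^2\log^7(enr/\gamma).
\]
\end{proposition}

A squared hidden distance is a sum of nonnegative contributions, one per unit. A
contribution can correlate strongly with random signs only if a few sample points
dominate it. Those points must protrude from the rest of the sample, and there
cannot be many that do. Appendix~\ref{app:entropy} turns this into a proof.

\begin{theorem}[Matching upper bound]
\label{thm:upper}
For $2\le d\le n$ and every $m\ge1$, we have
$\Rw_2(n,m,d)\lessapprox\Psi(n,m,d)$. Hence there are universal $c,C>0$ such
that, whenever $2\le d\le\min\{m,n\}$,
\[
 \frac{c\,\Psi(n,m,d)}{\sqrt{\min\{d,\log(en)\}}}
 \ \le\ \Rw_2(n,m,d)\ \le\ C\log^C(en)\,\Psi(n,m,d).
\]
\end{theorem}

The proof, in Appendix~\ref{app:upper}, decomposes the kernel into Gaussian
kernels of bandwidth $s$. Up to logarithms, the squared complexity is at most
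$\int_0^1\min\{1,N_s/n\}\dd s$. The function $s^{-2\kappa}$ stops being integrable
at zero when $2\kappa=1$, that is, at $d=5$.

\paragraph{From one layer to deep architectures.}
Consider layers $z_\ell=\relu(W_\ell z_{\ell-1}+b_\ell)$ for $\ell\in[L]$, with
$z_0=x$. Assume $\norm{x_i}\le R_0$, $\norm{W_\ell}_{2\to2}\le S_\ell$ and
$\norm{b_\ell}\le B_\ell$, where $R_0,S_\ell>0$. The radius in \eqref{eq:source} is
$R=R_0\prod_\ell S_\ell+\sum_jB_j\prod_{\ell>j}S_\ell$.

\begin{corollary}[Final width at any depth]
\label{cor:deep}
Let $\cZ$ be such a family. Suppose that the last layer has $d$ inputs and $m$
units, with $2\le d\le n$, and that the earlier layers have $P_0$ weights and
biases. Then
\[
 \Rad_S(\cF^{(2)}_{\cZ,B})\lessapprox
 B\sqrt R\,\Bigl(\Psi(n,m,d)+\sqrt{P_0\log(eL)/n}\Bigr).
\]
Conversely, for every $L$ and $m\ge d$, there are a family with widths
$(d,\dots,d,m)$ and a sample such that
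$\Rad_S(\cF^{(2)}_{\cZ,B})\gtrsim B\sqrt R\,\Psi(n,m,d)/\sqrt{\min\{d,\Lambda\}}$.
\end{corollary}

With the size of the earlier layers held fixed, the exponent $3/4$ in
\eqref{eq:source} can thus be replaced by $\alpha_d$, and by nothing smaller.

\paragraph{From empirical capacity to excess risk.}
The lower bound applies to every learning rule. For a distribution $\mathsf P$ on
$\{\norm x\le1\}\times[0,1]$, let $\mathcal L(f)=\E_{\mathsf P}|Y-f(X)|$.

\begin{corollary}[Minimax rate]
\label{cor:minimax}
If $2\le d\le\min\{m,n\}$, then
\[
 \frac{\Psi(n,m,d)}{\sqrt{\min\{d,\Lambda\}}}
 \lesssim\inf_{\widehat f}\sup_{\mathsf P}
 \Bigl(\E\mathcal L(\widehat f)-\inf_{f\in\cF^{(2)}_{d,m}}\mathcal L(f)\Bigr)
 \lessapprox\Psi(n,m,d),
\]
where $\widehat f$ ranges over all estimators, proper or not, based on $n$
independent observations.
\end{corollary}

The corollaries are proved in Appendices~\ref{app:deep} and~\ref{app:minimax}.

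\section{Limitations and Conclusion}

Under layer-norm constraints, selecting a wide last layer for a L\'evy--Brownian
head costs the factor $\min\{m,n/d\}^{\alpha_d}$ relative to the baseline
$\sqrt{d/n}$. This is far less than parameter counting predicts, and it cannot be
avoided by any estimator. The bounds of \citet{MM2026} charge the additive head
the larger width factor. In their respective normalizations, the true order is
the reverse once $d\ge6$.

The bounds match only up to powers of $\log n$, which we have not optimized. In
particular, we do not decide whether a logarithm is needed at $d=5$. Sharpness in
$d$ is proved for $m\ge d$. Corollary~\ref{cor:deep} treats the earlier layers by
counting parameters, and does not determine the rate when several layers are wide.

\section*{AI Use Statement}
This manuscript, including its proofs, was written by an AI system. The proofs
have not been machine-checked.

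\section*{Reproducibility Statement}
No result depends on computation. Appendix~\ref{app:proofs} contains all proofs
and states the external estimates that they use.

\begin{thebibliography}{99}
\small
\bibitem[Alon et~al.(1997)]{Alon1997}
N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler. Scale-sensitive
dimensions, uniform convergence, and learnability. \emph{J. ACM}, 44:615--631, 1997.
\bibitem[Awerbuch and Peleg(1990)]{AwerbuchPeleg1990}
B.~Awerbuch and D.~Peleg. Sparse partitions. In \emph{FOCS}, 1990.
\bibitem[Bartlett and Mendelson(2002)]{BartlettMendelson2002}
P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds
and structural results. \emph{JMLR}, 3:463--482, 2002.
\bibitem[Boucheron et~al.(2013)]{BLM2013}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford
University Press, 2013.
\bibitem[Bronshtein(1976)]{Bronshtein1976}
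E.~M. Bronshtein. $\varepsilon$-entropy of convex sets and functions.
\emph{Siberian Math. J.}, 17:393--398, 1976.
\bibitem[Bronshtein and Ivanov(1975)]{BronshteinIvanov1975}
E.~M. Bronshtein and L.~D. Ivanov. The approximation of convex sets by polyhedra.
\emph{Siberian Math. J.}, 16:852--853, 1975.
\bibitem[Daniely and Granot(2024)]{DanielyGranot2024}
A.~Daniely and E.~Granot. On the sample complexity of two-layer networks:
Lipschitz vs.\ element-wise Lipschitz activation. In \emph{ALT}, 2024.
\bibitem[Dudley(1974)]{Dudley1974}
R.~M. Dudley. Metric entropy of some classes of sets with differentiable
boundaries. \emph{J. Approx. Theory}, 10:227--236, 1974.
\bibitem[Follain and Bach(2025)]{FollainBach2025}
B.~Follain and F.~Bach. Enhanced feature learning via regularisation: integrating
neural networks and kernel methods. \emph{JMLR}, 26(172):1--56, 2025.
\bibitem[Golowich et~al.(2018)]{Golowich2018}
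N.~Golowich, A.~Rakhlin, and O.~Shamir. Size-independent sample complexity of
neural networks. In \emph{COLT}, 2018.
\bibitem[Gottlieb et~al.(2021)]{Gottlieb2021}
L.-A. Gottlieb, E.~Kaufman, A.~Kontorovich, and G.~Nivasch. Learning convex
polyhedra with margin. arXiv:1805.09719, 2021.
\bibitem[Linial and Saks(1993)]{LinialSaks1993}
N.~Linial and M.~Saks. Low diameter graph decompositions. \emph{Combinatorica},
13:441--454, 1993.
\bibitem[Magen and Shamir(2023)]{MagenShamir2023}
R.~Magen and O.~Shamir. Initialization-dependent sample complexity of linear
predictors and neural networks. In \emph{NeurIPS}, 2023.
\bibitem[Mohammadigohari(2026)]{Mohammadigohari2026}
M.~Mohammadigohari. Variation Brownian kernel ladders. arXiv:2608.13882, 2026.
\bibitem[Mohammadigohari and M\"ucke(2026)]{MM2026}
M.~Mohammadigohari and N.~M\"ucke. Brownian heads for deep ReLU representations:
activation mass and the cost of same-sample selection. arXiv:2609.21422, 2026.
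\bibitem[Neyshabur et~al.(2015)]{Neyshabur2015}
B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural
networks. In \emph{COLT}, 2015.
\bibitem[Schoenberg(1938)]{Schoenberg1938}
I.~J. Schoenberg. Metric spaces and positive definite functions.
\emph{Trans. Amer. Math. Soc.}, 44:522--536, 1938.
\bibitem[Srebro et~al.(2010)]{Srebro2010}
N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. In
\emph{NeurIPS}, 2010.
\bibitem[Vardi et~al.(2022)]{Vardi2022}
G.~Vardi, O.~Shamir, and N.~Srebro. The sample complexity of one-hidden-layer
neural networks. In \emph{NeurIPS}, 2022.
\bibitem[Vershynin(2018)]{Vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Ying and Campbell(2010)]{YingCampbell2010}
Y.~Ying and C.~Campbell. Rademacher chaos complexities for learning the kernel
problem. \emph{Neural Comput.}, 22:2858--2886, 2010.
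\bibitem[Zhang(2002)]{Zhang2002}
T.~Zhang. Covering number bounds of certain regularized linear function classes.
\emph{JMLR}, 2:527--550, 2002.
\end{thebibliography}

\appendix
\section*{Appendix Map}
Appendix~\ref{app:tools} lists the standard tools. The remaining subsections
follow the order of the main text: the additive baseline (\ref{app:additive}), the
constructions (\ref{app:lower}), the entropy bound (\ref{app:entropy}), the
matching upper bound (\ref{app:upper}), and the two corollaries
(\ref{app:deep} and \ref{app:minimax}).

\section{Proofs and Proof Tools for the Main Results}
\label{app:proofs}

\subsection{Standard proof tools}
\label{app:tools}

A set $I\subseteq[n]$ is $\gamma$-shattered by $\cU\subseteq\R^n$ if there are
numbers $(\ell_i)_{i\in I}$ such that, for each $\sigma\in\{\pm1\}^I$, some
$u\in\cU$ satisfies $\sigma_i(u_i-\ell_i)\ge\gamma$ on $I$. The largest size of
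such a set is $\fat_\gamma(\cU)$.

\begin{enumerate}[label=(T\arabic*),leftmargin=2.8em]
\item For $u\in\R^n$, Hoeffding's inequality gives
$\Pr(|\inner\eps u|>t\norm u)\le2e^{-t^2/2}$. Khintchine's inequality and symmetry
give $\E\inner\eps u_+\ge\norm u/\sqrt8$.
\item If $F\colon\R^n\to\R$ is convex and $\sigma$-Lipschitz, then
$\Pr(F(\eps)>\E F(\eps)+t)\le e^{-t^2/(8\sigma^2)}$
\citep[Theorem~6.10]{BLM2013}. For nonnegative functions $F_1,\dots,F_N$ of this
kind, a union bound yields
\[
 \E\max_jF_j(\eps)^2\lesssim\max_j(\E F_j(\eps))^2+\sigma^2\log(2N).
\]
\item If $\norm{x_i}\le1$ and $0<\delta\le1$, then
$\{(\inner w{x_i})_{i\in[n]}:\norm w\le1\}$ satisfies
$\log\cN(\cdot,\delta)\lesssim\delta^{-2}\log(en/\delta)$
\citep[Theorem~4]{Zhang2002}.
\item If $\cU\subseteq[0,r]^n$ and $0<\gamma\le r$, then
$\log\cN(\cU,\gamma)\lesssim(1+\fat_{\gamma/4}(\cU))\log^2(enr/\gamma)$
\citep{Alon1997}.
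\item There is a universal $C_0$ such that, for $p\le k$, more than half of all
$M\in\{\pm1\}^{k\times p}$ satisfy $\norm M_{2\to2}\le C_0\sqrt k$
\citep[Theorem~4.4.5]{Vershynin2018}.
\end{enumerate}

\begin{lemma}[Repetition]
\label{lem:repeat}
If $\cF$ shatters $N\le n$ points at level $h$, then
$\Rad_S(\cF)\ge\frac h4\sqrt{N/n}$ for any sample $S$ of size $n$ that consists of
these points, each repeated at least $\lfloor n/N\rfloor$ times.
\end{lemma}
\begin{proof}
Switch a point on when the sum of its signs is positive. Since
$\lfloor n/N\rfloor\ge n/(2N)$, (T1) gives
$\Rad_S(\cF)\ge(hN/n)\sqrt{n/(16N)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:additive}}
\label{app:additive}
\begin{proof}
Let $T_{v,t}=\{i:z_v(x_i)\ge t\}$. The layer-cake identity for $K_1$, as used by
\citet{MM2026}, gives
\[
 \Bigl\|\sum_i\eps_i\Phi_1(z(x_i))\Bigr\|^2
 =\sum_v\int_0^\infty\Bigl(\sum_{i\in T_{v,t}}\eps_i\Bigr)^2\dd t
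 \le\max_T\frac{(\sum_{i\in T}\eps_i)^2}{|T|}\sum_i\norm{z(x_i)}_1.
\]
Here $T$ ranges over the nonempty halfspace traces, of which there are at most
$(n+1)^{d+1}$. By (T1), the maximum has expectation $\lesssim d\Lambda$. The last
sum is at most $2n$, so Jensen's inequality proves the upper bound.

For the lower bound, take $b=0$, let $W$ have first row $\tau\in\{0,1\}^d$ and
other rows zero, and use the head $\Phi_1(e_1)$. This shatters $e_1,\dots,e_d$ at
level one. Apply Lemma~\ref{lem:repeat}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
\begin{proof}
\emph{A common head.}
For $\delta>0$, let $a_\delta$ be the unit vector in the direction of
$\sum_{v\le m}\Phi_2(\delta e_v)$. By symmetry,
$\psi(t)=\inner{a_\delta}{\Phi_2(te_v)}$ does not depend on $v$, and $\psi(0)=0$.
For $0\le t\le\delta$ and $v'\ne v$,
\[
 K_2(te_v,\delta e_v)=t,\qquad
 K_2(te_v,\delta e_{v'})=\tfrac12\bigl(t+\delta-\sqrt{t^2+\delta^2}\bigr)\ge t/4.
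\]
The sum defining $a_\delta$ has norm at most $m\sqrt\delta$. Therefore
\begin{equation}
 \frac{t}{4\sqrt\delta}\le\psi(t)\le\sqrt t\qquad(0\le t\le\delta).
 \label{eq:head}
\end{equation}

\medskip\noindent\emph{A packing.}
For $p\ge2$ and $k\ge1$ there are $u_1,\dots,u_k\in\Sph^{p-1}\cap\R_+^p$ with
\begin{equation}
 \norm{u_v-u_{v'}}\ge\zeta:=\tfrac12k^{-1/(p-1)}\qquad(v\ne v').
 \label{eq:packing}
\end{equation}
Indeed, by comparing volumes, a maximal $\zeta$-separated subset of the
nonnegative part of the unit ball of $\R^{p-1}$ has at least
$(2\zeta)^{-(p-1)}=k$ points. The lift $y\mapsto(y,\sqrt{1-\norm y^2})$ does not
decrease distances.

\medskip\noindent\emph{Part (a).}
Use \eqref{eq:packing} with $p=d$, and put $\eta=\zeta^2/8$ and
$\delta=\eta/\sqrt k$. For $\tau\in\{0,1\}^k$, define
\[
 z^\tau_v(x)=k^{-1/2}\relu\bigl(\inner{u_v}x-1+\eta\tau_v\bigr)\qquad(v\le k),
\]
and let the other units vanish. The weight matrix does not depend on $\tau$ and
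has Frobenius norm one. The bias has norm at most one. The caps
$C_v=\{x\in\Sph^{d-1}:\inner{u_v}x>1-\eta\}$ have chordal radius $\zeta/2$, so they
are disjoint. Hence $z^\tau(u_v)=\tau_v\delta e_v$. With the head $a_\delta$, the
centers are shattered at level
$h=\psi(\delta)\ge\sqrt\delta/4\gtrsim k^{-1/4-1/(d-1)}$.

\medskip\noindent\emph{Part (b).}
Use the same family, with $k=1$ if $d\le5$ and $k=\min\{m,n\}$ otherwise. On the
sphere, the predictor vanishes outside the caps. On $C_v$ it equals
$\tau_v\psi\bigl((\inner{u_v}x-1+\eta)/\sqrt k\bigr)$. Let $n_v$ count the sample
points with $\inner{u_v}{x_i}\ge1-\eta/2$. At these points the value of $\psi$ is
at least $\sqrt\delta/8$. Optimizing each $\tau_v$ separately, (T1) gives
\[
 \Rad_S(\cF^{(2)}_{d,m})\gtrsim\frac{\sqrt\delta}{n}\sum_{v\le k}\sqrt{n_v}.
\]
Each $n_v$ is binomial with mean $\bar n\ge c_d'n/k\ge c_d'$. By H\"older's
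inequality,
\[
 \E\sqrt{n_v}\ge\frac{\bar n^{3/2}}{(\E n_v^2)^{1/2}}
 \ge\frac{\bar n}{\sqrt{1+\bar n}}\ge c_d''\sqrt{n/k}.
\]
The expected complexity is thus at least $c_dk^{1/4-1/(d-1)}/\sqrt n$.

\medskip\noindent\emph{Part (c).}
We show that $\cF^{(2)}_{d,m}$ shatters some $N\le n$ nonnegative points of the
unit ball at a level $h\le1$ with
\begin{equation}
 h\sqrt{N/n}\gtrsim\Psi(n,m,d)/\sqrt{\min\{d,\Lambda\}}.
 \label{eq:shatter}
\end{equation}
Lemma~\ref{lem:repeat} then finishes the proof. If $d<9\Lambda$, use part (a) with
$k=1$ for $d\le5$ and $k=\lfloor\mu\rfloor$ otherwise. This gives
$h\sqrt{k/n}\gtrsim\mu^{\alpha_d}/\sqrt n=\Psi/\sqrt d$, as required.

Now let $d\ge9\Lambda$. As in \citet{Vardi2022}, we store labels in a matrix
whose spectral norm is small because its entries are random. Put
$k=\lfloor\mu\rfloor$ and $p=\min\{k,\lfloor d/3\rfloor\}$. There are nonnegative
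unit vectors $u_1,\dots,u_k\in\R^p$ with pairwise inner products at most $31/32$.
If $p=k$, take the coordinate vectors. Otherwise $k\le n\le2^{p-1}$, and
\eqref{eq:packing} holds with $\zeta\ge1/4$.

For a sign matrix $M$ as in (T5), with rows $M_v$, define inputs and weight rows
in $\R^{2p+1}$ by
\[
 x_{v,j}=\frac{(u_v,\,e_j,\,1)}{\sqrt3},\qquad
 w_v=\frac{(u_v,\,M_v/32,\,-1)}{(2+C_0)\sqrt k}
 \qquad(v\in[k],\ j\in[p]).
\]
The weight matrix has spectral norm at most one. Take zero biases. For $v'\ne v$
we have $\inner{w_{v'}}{x_{v,j}}\le0$. Consequently,
\[
 z(x_{v,j})=\delta\,\mathbf 1_{\{M_{vj}=1\}}\,e_v,\qquad
 \delta=\bigl(32(2+C_0)\sqrt{3k}\bigr)^{-1}.
\]
There are more than $2^{kp-1}$ admissible matrices. By the Sauer--Shelah lemma,
they realize all sign patterns on some set of at least $kp/2$ entries.

Take the block-diagonal sum of $t=\lfloor d/(3p)\rfloor$ independent copies of
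this layer, and pad with zeros. The copies use $t(2p+1)\le d$ inputs. They use
$tk\le m$ units, because $tk\le d$ if $p=k$, and $t=1$ otherwise. Since
$d/6\le tp\le d/3$, the number of shattered points satisfies
$\mu d/24\le N\le\mu d\le n$. The head $a_\delta$ gives the level
$h=\psi(\delta)\gtrsim\mu^{-1/4}$. Hence
$h\sqrt{N/n}\gtrsim\mu^{1/4}\sqrt{d/n}\ge\Psi$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:entropy}}
\label{app:entropy}

Throughout this subsection and the next, $2\le d\le n$ and $\norm{x_i}\le1$. Let
$\cG\subseteq[-2,2]^n$ consist of the vectors
\begin{equation}
 g_i=\relu(\inner w{x_i}+\beta)-\relu(\inner w{x_o}+\beta),
 \qquad \norm w=1,\quad|\beta|\le1,\quad o\in[n].
 \label{eq:G}
\end{equation}
A unit whose weight row has norm $a_v>0$ can be written as
$a_v\relu(\inner{w_v}x+\beta_v)$ with $\norm{w_v}=1$. Clipping $\beta_v$ to
$[-1,1]$ changes this function by a constant on the unit ball. A unit with $a_v=0$
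is constant. So every hidden distance $D_i=\norm{z(x_i)-z(x_o)}$ in the definition
of $\cU_r$ has the form
\begin{equation}
 D_i^2=\sum_{v\le m}a_v^2g_{v,i}^2,\qquad g_v\in\cG,\qquad\sum_va_v^2\le d.
 \label{eq:sumsq}
\end{equation}
To cover $\cG$, discretize $\beta$ and the subtracted constant in \eqref{eq:G},
and cover the linear part either by a net of the sphere or by (T3). This gives
\begin{equation}
 \log\cN(\cG,\delta)\lesssim\min\{d,\delta^{-2}\}\log(en/\delta)
 \qquad(0<\delta\le1).
 \label{eq:coverG}
\end{equation}

\begin{lemma}[Few points are exposed]
\label{lem:exposed}
Let $I\subseteq[n]$, let $1\le K\le|I|$ be an integer, and let $\eta>0$. There is
a set $I'\subseteq I$ with $|I\setminus I'|\le K(512/\eta)^{(d-1)/2}$ such that
\[
 \norm{g_{I'}}_\infty\le\eta+\norm{g_I}/\sqrt K\qquad\text{for all }g\in\cG.
\]
\end{lemma}
\begin{proof}
Call $i\in I$ \emph{exposed} if, for some unit vector $w_i$, fewer than $K$
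indices $j\in I$ satisfy
\begin{equation}
 \inner{w_i}{x_j}\ge\inner{w_i}{x_i}-\eta.
 \label{eq:exposed}
\end{equation}
Let $I'$ be the set of indices that are not exposed. Each $g\in\cG$ is a
nondecreasing $1$-Lipschitz function of a projection $\inner wx$. If $i\in I'$ and
$g_i>\eta$, then at least $K$ indices $j\in I$ have $g_j\ge g_i-\eta$. If
$g_i<-\eta$, the direction $-w$ gives $K$ indices with $g_j\le g_i+\eta$. In both
cases $\norm{g_I}\ge\sqrt K(|g_i|-\eta)$.

It remains to count the exposed indices. There are none if $\eta\ge2$, so let
$\eta<2$. Join distinct exposed indices $i,j$ if \eqref{eq:exposed} holds for
$(i,j)$ or for $(j,i)$. This graph has average degree at most $2K-2$. By
Tur\'an's theorem, it has an independent set $I_0$ with
$|I_0|\ge|I\setminus I'|/(2K)$. Distinct $i,j\in I_0$ satisfy
$\inner{w_i}{x_i-x_j}>\eta$.

Choose $t_i\ge1$ so that $y_i=x_i+t_iw_i$ has norm two. From
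$\norm{u+u'}^2\ge4\inner u{u'}$ we get
\[
 \norm{y_i-y_j}^2\ge4\inner{x_i-x_j}{t_iw_i-t_jw_j}>8\eta.
\]
The unit vectors $y_i/2$ are thus $\zeta$-separated, with $\zeta=\sqrt{2\eta}<2$.
The balls of radius $\zeta/2$ around them are disjoint and lie in a spherical
shell, so
\[
 |I_0|\le\frac{(1+\zeta/2)^d-(1-\zeta/2)^d}{(\zeta/2)^d}
 \le2d(4/\zeta)^{d-1}=2d(8/\eta)^{(d-1)/2}.
\]
Multiply by $2K$ and use $4d\le8^{d-1}$.
\end{proof}

\begin{lemma}[Signed squares of one unit]
\label{lem:squares}
There is a universal $C\ge1$ such that the following holds with
$Z_0=C\Lambda^{3/2}$. For each $I\subseteq[n]$, with probability at least $3/4$,
\[
 \sum_{i\in I}\eps_ig_i^2\le
 Z_0\norm{g_I}\min\bigl\{1,\ \sqrt d\,(\norm{g_I}_\infty+n^{-2})\bigr\}
 \qquad\text{for all }g\in\cG.
\]
\end{lemma}
\begin{proof}
Restrict all vectors to $I$. Let $\delta_j=2^{1-j}$, and let $J\lesssim\Lambda$ be
the first index with $\delta_J\le n^{-3}$. If $\norm g_\infty\le\delta_j$, put
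$g^j=0$; in particular $g^0=0$. Otherwise, take a point $p$ within $\delta_j$ of
$g$ from a fixed minimal $\delta_j$-cover of $\cG$, and put
$g^j_i=\operatorname{sign}(p_i)(|p_i|-\delta_j)_+$. In both cases,
\[
 |g^j_i|\le|g_i|,\qquad|g^j_i-g_i|\le2\delta_j.
\]
The entrywise increment $u^j=(g^j)^2-(g^{j-1})^2$ therefore satisfies
$\norm{u^j}\le12\delta_j\norm g$. It vanishes when $\delta_j\ge\norm g_\infty$.

By \eqref{eq:coverG}, the number of possible vectors $u^j$ has logarithm
$\lesssim\Lambda\min\{d,\delta_j^{-2}\}$. By (T1) and a union bound, with
probability at least $3/4$,
\[
 \inner\eps{u^j}\lesssim\sqrt\Lambda\,\norm g\min\{\sqrt d\,\delta_j,1\}
 \qquad\text{for all }g\in\cG\text{ and }1\le j\le J.
\]
Sum over the at most $J$ indices with $\delta_j<\norm g_\infty$. The remainder
satisfies
$\sum_i|g_i^2-(g_i^J)^2|\le4\delta_J\sqrt n\norm g\le4n^{-2}\norm g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
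\emph{The bound that involves $m$.}
In \eqref{eq:sumsq}, approximate each $g_v$ within $\gamma/(2\sqrt d)$ by a vector
in $[-2,2]^n$. Approximate $(a_v)_v$ within $\gamma/4$ in Euclidean norm. Each
$D_i$ changes by at most $\gamma$. Since $d\le n$ and $1/\gamma\le nr/\gamma$,
\eqref{eq:coverG} and a volume bound give
$\log\cN(\cU_r,\gamma)\lesssim md\log(enr/\gamma)$.

\medskip\noindent\emph{Reduction of the width-free bound.}
By (T4), it suffices to prove
\begin{equation}
 \fat_\gamma(\cU_r)\lesssim\Lambda^4\log(er/\gamma)\,d\,(r/\gamma)^2(1+r^{-2\kappa}).
 \label{eq:fat}
\end{equation}
The numbers $\ell_i$ of a $\gamma$-shattered set lie in $[\gamma,r-\gamma]$. Split
the set into at most $1+\log_2(r/\gamma)$ parts according to their dyadic size.
Consider one part $I$, of size $N$, on which $\ell\le\ell_i\le2\ell$ for some
$\ell\in[\gamma,r]$. Put
\[
 \lambda=\frac{\gamma}{32\ell},\qquad
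 K=\bigl\lceil2^{12}Z_0^2\,d\,(r/\gamma)^2\bigr\rceil,\qquad y=\frac NK.
\]
Then $Z_0\sqrt{d/K}\le\lambda/2$. To obtain \eqref{eq:fat}, it is enough to show
that $y\ge2$ implies $y\lesssim\Lambda r^{-2\kappa}$.

\medskip\noindent\emph{Choice of signs.}
Apply Lemma~\ref{lem:exposed} with $\eta=512(2/y)^{2/(d-1)}$, which is at least
$n^{-2}$. The resulting set has $|I'|\ge N/2$. Put
$\theta=\min\{1,2\sqrt d\,\eta\}$, and apply Lemma~\ref{lem:squares} on $I'$.
Together, the two lemmas show that with probability at least $3/4$,
\begin{equation}
 \sum_{i\in I'}\eps_ig_i^2\le Z_0\theta\norm{g_I}+\frac\lambda2\norm{g_I}^2
 \qquad\text{for all }g\in\cG.
 \label{eq:oneunit}
\end{equation}
By symmetry, $\sum_{i\in I'}\eps_i(\ell_i^2+\gamma^2)\ge0$ with probability at
least $1/2$. Fix signs on $I'$ with both properties, and set $\eps_i=-1$ on
$I\setminus I'$. Since $I$ is shattered, some $D$ of the form \eqref{eq:sumsq}
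satisfies $\eps_i(D_i-\ell_i)\ge\gamma$ on $I$. The truncation can be dropped here
because $\ell_i-\gamma<r$.

\medskip\noindent\emph{Two estimates of one sum.}
Let $T=\sum_{i\in I}D_i^2=\sum_va_v^2\norm{(g_v)_I}^2$. Sum \eqref{eq:oneunit} over
the units with weights $a_v^2$. By Cauchy--Schwarz,
\[
 \sum_{i\in I'}\eps_iD_i^2-\lambda T
 \le Z_0\theta\sqrt{dT}-\frac\lambda2T\le\frac{Z_0^2\theta^2d}{2\lambda}.
\]
On the other hand, $\eps_i-\lambda$ has the sign of $\eps_i$, and $D_i\le\ell_i$ on
$I\setminus I'$. Hence
\begin{align*}
 \sum_{i\in I'}\eps_iD_i^2-\lambda T
 &\ge\sum_{i\in I'}(\eps_i-\lambda)(\ell_i+\eps_i\gamma)^2
   -\lambda\sum_{i\in I\setminus I'}\ell_i^2\\
 &\ge\sum_{i\in I'}\eps_i(\ell_i^2+\gamma^2)+2\gamma\sum_{i\in I'}\ell_i
   -9\lambda\ell^2N\ \ge\ \frac{\gamma\ell N}2.
\end{align*}
It follows that $N\le32Z_0^2\theta^2d/\gamma^2$, and so $y\le\theta^2/r^2$.

Finally,
\[
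 \theta^2\lesssim\min\{1,\,d\,y^{-4/(d-1)}\}\lesssim\Lambda\,y^{-4/(d-1)}.
\]
The second step is immediate if $d\le\Lambda+1$. Otherwise it holds because
$y^{4/(d-1)}\le n^{4/\Lambda}\le e^4$. Since $1+4/(d-1)=1/\kappa$, we obtain
$y^{1/\kappa}\lesssim\Lambda r^{-2}$. As $\kappa\le1$, this gives
$y\lesssim\Lambda r^{-2\kappa}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Let $\cD$ be an $n^{-2}$-net of $\Sph^{d-1}\times[-1,1]$ for the metric
$\norm{w-w'}+|\beta-\beta'|$, with $\log|\cD|\lesssim d\Lambda$. Let
$\cG_0\subseteq\cG$ be the set of vectors \eqref{eq:G} with $(w,\beta)\in\cD$, so
that $\log|\cG_0|\lesssim d\Lambda$. Let $\cY$ consist of the configurations
$z=(z_1,\dots,z_n)$ in $\R^m$ with
\[
 z_{i,v}=a_v\relu(\inner{w_v}{x_i}+\beta_v),\quad(w_v,\beta_v)\in\cD,\quad
 a_v\ge0,\quad\sum_va_v^2\le d,\quad\max_{i,j}\norm{z_i-z_j}\le3.
\]
Their truncated distances belong to $\cU_r$. Let $\Gamma_s$ be the canonical
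feature map of the Gaussian kernel $\exp(-\norm{u-u'}^2/(2s^2))$. We bound signed
sums of these features first on one cluster and then on the whole sample. After
that we integrate over $s$.

\begin{lemma}[One cluster]
\label{lem:cluster}
Let $1/n\le r\le12\Lambda^2s$, and fix $A\subseteq[n]$ and $o\in[n]$. With the
supremum taken over all $z\in\cY$ such that $\norm{z_i-z_o}\le r$ for $i\in A$,
\[
 \E\sup_z\Bigl\|\sum_{i\in A}\eps_i\bigl(\Gamma_s(z_i)-\Gamma_s(z_o)\bigr)\Bigr\|^2
 \lessapprox|A|\,N_r\,(r/s)^2.
\]
\end{lemma}
\begin{proof}
Put $\xi_i=(z_i-z_o)/s$ and $\phi_i=e^{-\norm{\xi_i}^2/2}$. For a multi-index
$\nu$, let $\xi^\nu=(\xi_i^\nu)_{i\in A}$. All sample vectors below are indexed by
$A$, and their products are entrywise. The Gaussian kernel at $(z_i,z_j)$ equals
$\phi_i\phi_j\sum_\nu\xi_i^\nu\xi_j^\nu/\nu!$. So the squared norm in the statement
is
\begin{equation}
 \inner\eps{\phi-\mathbf 1}^2+\sum_{\nu\ne0}\frac{\inner\eps{\phi\xi^\nu}^2}{\nu!}.
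 \label{eq:taylor}
\end{equation}

\medskip\noindent\emph{Relative approximation of $\phi$.}
Let $\omega=\min\{1,r^2/s^2\}$, $J=\lceil\log_2n\rceil$, and
$\gamma_j=2^{-j}\omega s^2/r$ for $0\le j\le J$. Then
$2^j\le r/\gamma_j\le144\Lambda^42^j$. By Proposition~\ref{prop:entropy}, there is
an $H\lessapprox N_r$ such that $\cU_r$ has $\gamma_j$-covers in $[0,r]^n$ of size
at most $\exp(4^jH)$. Since $N_r\ge d$, we may also assume $H\ge1+\log|\cG_0|$.

Let $p^j$ be a point of the $j$th cover that approximates the truncated distances
to $z_o$, and put $\phi^j_i=\exp(-(p^j_i)^2/(2s^2))$. On $A$, the exponents of
$\phi^j_i$ and $\phi_i$ differ by at most $r\gamma_j/s^2=\omega2^{-j}\le1$. Hence
\begin{equation}
 |\phi^j_i-\phi_i|\le2\omega2^{-j}\phi_i.
 \label{eq:relative}
\end{equation}
Set $u^0=\phi^0$, and $u^j=\phi^j-\phi^{j-1}$ for $j\ge1$. Then
\[
 |u^0_i|\le3\phi_i,\qquad|u^0_i-1|\le\omega,\qquad
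 |u^j_i|\le6\omega2^{-j}\phi_i\quad(j\ge1).
\]

\medskip\noindent\emph{A union bound over all degrees.}
If $|\nu|=t$, then $\xi^\nu$ is a scalar multiple of a product of $t$ members of
$\cG_0$. Up to scalars, the vectors $u^j\xi^\nu$ with $|\nu|=t$ thus belong to a
fixed set $\mathcal V_{t,j}$ with
\[
 \log|\mathcal V_{t,j}|\le tH+2\cdot4^jH\le2\cdot4^j(t+1)H.
\]
For $t=j=0$, let $\mathcal V_{0,0}$ contain the vectors $u^0-\mathbf 1$ instead.
Let $Z$ be the least nonnegative number such that
\[
 |\inner\eps u|\le Z\,2^j\sqrt{(t+1)H}\,\norm u
 \qquad\text{for all }t\ge0,\ 0\le j\le J,\ u\in\mathcal V_{t,j}.
\]
By (T1), $\Pr(Z>y)\le\sum_{t,j}2\exp\bigl(-(y^2/2-2)4^j(t+1)H\bigr)$. Therefore
$\E Z^2\lesssim1$.

Now write $\phi=\sum_{j\le J}u^j+(\phi-\phi^J)$. Bound the last term by
\eqref{eq:relative} and Cauchy--Schwarz, using $2^{-J}\sqrt n\le1$. For every
admissible $z$ and every $\nu\ne0$, this gives
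\[
 |\inner\eps{\phi\xi^\nu}|\lesssim\Lambda(1+Z)\sqrt{|\nu|H}\,\norm{\phi\xi^\nu},
 \qquad
 |\inner\eps{\phi-\mathbf 1}|\lesssim\Lambda(1+Z)\sqrt H\,\omega\sqrt{|A|}.
\]
Moreover, $\sum_\nu|\nu|\phi_i^2\xi_i^{2\nu}/\nu!=\norm{\xi_i}^2\le r^2/s^2$ and
$\omega^2\le r^2/s^2$. So \eqref{eq:taylor} is
$\lesssim\Lambda^2(1+Z)^2H|A|(r/s)^2$, uniformly in $z$. Take expectations.
\end{proof}

\begin{lemma}[One bandwidth]
\label{lem:bandwidth}
For $1/n\le s\le1$,
\[
 \E\sup_{z\in\cY}\Bigl\|\sum_{i\le n}\eps_i\Gamma_s(z_i)\Bigr\|^2\lessapprox nN_s.
\]
\end{lemma}
\begin{proof}
Put $\Delta=s\sqrt{2\Lambda}$. The kernel is at most $1/n$ at distances of
$\Delta$ or more. Write $\mathsf B_z(o,r)=\{i:\norm{z_i-z_o}\le r\}$. Take a
$\Delta/3$-cover of $\cU_{2\Delta}$, and let $\cA$ consist of the sets
$\{i:p_i\le4\Delta/3\}$ with $p$ in the cover. Since $N_r$ is nonincreasing in
$r$, Proposition~\ref{prop:entropy} gives $\log|\cA|\lessapprox N_s$. For every
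$z\in\cY$ and $o\in[n]$, some $A\in\cA$ satisfies
\begin{equation}
 \mathsf B_z(o,\Delta)\subseteq A\subseteq\mathsf B_z(o,2\Delta).
 \label{eq:sandwich}
\end{equation}
The next two constructions depend on $z$ but not on the signs. Ties are broken by
a fixed rule.

\medskip\noindent\emph{Greedy cells.}
Start with $U_0=[n]$. While $U_{t-1}$ is nonempty, choose $o_t\in U_{t-1}$ to
maximize $n_t=|\mathsf B_z(o_t,\Delta)\cap U_{t-1}|$. Take $A_t\in\cA$ satisfying
\eqref{eq:sandwich} for $o_t$. Define the cell $C_t=A_t\cap U_{t-1}$, and let
$U_t=U_{t-1}\setminus A_t$. The numbers $n_t\le|C_t|$ are nonincreasing and sum to
at most $n$, so $n_t\le n/t$.

For $0\le j\le\log_2n$, let $V_j$ be the union of the cells $C_t$ with
$2^j\le t<2^{j+1}$. These sets partition $[n]$. There are $\lesssim\Lambda$ of
them, so it suffices to fix $j$ and prove the bound for the sum over $V_j$. If
$V_j$ is nonempty, it lies in $U_{2^j-1}$. Each row of its Gram matrix then sums
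to at most $n_{2^j}+1\le2n/2^j$. Hence
\begin{equation}
 \Bigl\|\sum_{i\in V_j}c_i\Gamma_s(z_i)\Bigr\|^2\le\frac{2n}{2^j}\norm c^2
 \qquad(c\in\R^n).
 \label{eq:gram}
\end{equation}

\medskip\noindent\emph{Separated blocks.}
We color and group the centers $o_t$ with $2^j\le t<2^{j+1}$, measuring distances
between their images under $z$. Each round uses a new color and starts with all
uncolored centers available. Choose an available center $o$. Take the least
integer $k\ge0$ such that $\mathsf B_z(o,5\Delta(k+1))$ contains at most twice as
many available centers as $\mathsf B_z(o,5\Delta k)$; necessarily $k\le\log_2n$.
The available centers in the smaller ball receive the color and form a group with
leader $o$. All centers in the larger ball become unavailable. Repeat until none
is available.

A round colors at least half of the uncolored centers, so there are at most
$1+\log_2n$ colors. Distinct groups of one color are more than $5\Delta$ apart.
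Call the union of the cells of one group a \emph{block}. By \eqref{eq:sandwich},
distinct blocks of one color are more than $\Delta$ apart. Each block lies within
distance $r=5\Delta\log_2n+2\Delta$ of its leader, and $s\le r\le12\Lambda^2s$.

\medskip\noindent\emph{A union bound over records.}
The \emph{record} of $z$ lists the sets $A_t$ with $t<2^{j+1}$, together with the
color and leader of each cell in $V_j$. It determines $V_j$ and its blocks. The
number of possible records has logarithm
$\lesssim2^j(\log|\cA|+\Lambda)\lessapprox2^jN_s$. For a record $\pi$, put
\[
 F_\pi(\eps)=\sup\Bigl\{\Bigl\|\sum_{i\in V_j}\eps_i\Gamma_s(z_i)\Bigr\|:
 z\in\cY\text{ has record }\pi\Bigr\}.
\]
Within one color, the cross terms between different blocks total at most $n$.
Cauchy--Schwarz over the colors therefore gives
\[
 F_\pi^2\lesssim\Lambda^2n+\Lambda\sum_{\text{blocks }A}\
 \sup_{z\text{ with record }\pi}\Bigl\|\sum_{i\in A}\eps_i\Gamma_s(z_i)\Bigr\|^2.
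\]
Apply Lemma~\ref{lem:cluster} to each block and its leader. The centering costs
only $\E(\sum_{i\in A}\eps_i)^2=|A|$. The blocks are disjoint, so
$\E F_\pi^2\lessapprox nN_s$.

By \eqref{eq:gram}, each $F_\pi$ is convex and $\sqrt{2n/2^j}$-Lipschitz. Thus
(T2) yields
\[
 \E\max_\pi F_\pi^2\lessapprox nN_s+\frac n{2^j}\cdot2^jN_s=2nN_s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a configuration $z=(z_i)_{i\le n}$, define
\[
 Q(z)=\Bigl\|\sum_i\eps_i\bigl(\Phi_2(z_i)-\Phi_2(z_1)\bigr)\Bigr\|^2
 =\frac12\sum_{i,j}\eps_i\eps_j
 \bigl(\norm{z_i-z_1}+\norm{z_j-z_1}-\norm{z_i-z_j}\bigr).
\]

\medskip\noindent\emph{Rounding.}
Let $z_i=z(x_i)$ come from a normalized layer. Then $\norm{z_1}\le2$, all pairwise
distances are at most two, and $\norm W_F^2\le d$. Clip the normalized biases as
before \eqref{eq:sumsq}, which preserves distances. Then round each
$(w_v,\beta_v)$ to $\cD$. Each distance changes by at most
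$2\sqrt d\,n^{-2}\le1$. The new configuration lies in $\cY$, and $Q$ has changed
by at most $3\sqrt d$. By \eqref{eq:dual} and Jensen's inequality,
\begin{equation}
 n^2\,\Rad_S(\cF^{(2)}_{d,m})^2\lesssim n+\E\sup_{z\in\cY}Q(z).
 \label{eq:reduction}
\end{equation}

\medskip\noindent\emph{Integration over bandwidths.}
The identity $t=\sqrt{2/\pi}\int_0^\infty(1-e^{-t^2/(2s^2)})\dd s$ for $t\ge0$
gives
\[
 Q(z)=\frac1{\sqrt{2\pi}}\int_0^\infty Q_s(z)\dd s,\qquad
 Q_s(z)=\Bigl\|\sum_i\eps_i\bigl(\Gamma_s(z_i)-\Gamma_s(z_1)\bigr)\Bigr\|^2.
\]
On $\cY$ we always have $Q_s\le n^2\min\{2,9/s^2\}$. So the ranges $s<1/n$ and
$s>n$ contribute $\lesssim n$.

For $1\le s\le n$, use Lemma~\ref{lem:cluster} with $A=[n]$, $o=1$ and $r=3$.
Since $N_3\le2d$, it gives $\E\sup Q_s\lessapprox nd/s^2$. This range contributes
$\lessapprox nd$.

For $1/n\le s\le1$, Lemma~\ref{lem:bandwidth} and the deterministic bound give
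\[
 \E\sup_{z\in\cY}Q_s\lessapprox\min\{n^2,nN_s\}
 \le2nd\min\{\mu,s^{-2\kappa}\}\le\frac{2nd\,\mu^{2\alpha_d}}{s}.
\]
For $d\le5$, the last step holds because $2\kappa\le1$. For $d\ge6$, it follows
from $\min\{\mu,s^{-2\kappa}\}\le\mu^{1-1/(2\kappa)}s^{-1}$ and
$1-1/(2\kappa)=2\alpha_d$. This range contributes
$\lessapprox nd\mu^{2\alpha_d}$.

Substituting into \eqref{eq:reduction} gives
$\Rad_S(\cF^{(2)}_{d,m})^2\lessapprox d\mu^{2\alpha_d}/n=\Psi^2$. The lower bound
is Theorem~\ref{thm:lower}(c).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:deep}}
\label{app:deep}
\begin{proof}
For $0\le\ell\le L$, multiply the state $z_\ell$ by
$R^{-1}\prod_{j>\ell}S_j$. Since ReLU and $K_2$ are positively homogeneous, this
reduces the claim to $B=R=1$ and $S_\ell=1$. All states and biases then have norm
at most one.

The parameters of the first $L-1$ layers lie in the unit ball of the norm
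$\max_{\ell<L}\max\{\norm{W_\ell}_{2\to2},\norm{b_\ell}\}$, in a space of dimension
$P_0$. So they have a $1/(2Ln)$-net, consisting of admissible parameters, of size
at most $(1+4Ln)^{P_0}$. Passing to the net adds an error of at most $1/(Ln)$ per
layer, and hence moves $z_L(x_i)$ by at most $1/n$. By \eqref{eq:isometry}, the
sum in \eqref{eq:dual} moves by at most $\sqrt n$.

For each net point, let $F(\eps)$ be the supremum of the norm of that sum over all
normalized last layers. This function is convex and $\sqrt{2n}$-Lipschitz, and
$\E F\le n\Rw_2(n,m,d)$. By (T2),
\[
 \Rad_S(\cF^{(2)}_{\cZ,1})\lesssim
 \Rw_2(n,m,d)+\sqrt{\frac{1+P_0\log(1+4Ln)}n}.
\]
Theorem~\ref{thm:upper} and $\Psi\ge n^{-1/2}$ give the upper bound.

For the converse, take $R_0=S_\ell=B_L=1$ and $B_\ell=0$ for $\ell<L$, so that
$R=2$. The points in \eqref{eq:shatter} are nonnegative, so $L-1$ identity layers
leave them unchanged. Apply Lemma~\ref{lem:repeat}.
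\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}
\label{app:minimax}
\begin{proof}
By symmetrization and contraction \citep{BartlettMendelson2002}, a
$1/n$-approximate empirical risk minimizer has expected excess risk
$\lesssim\Rw_2(n,m,d)+1/n$. Theorem~\ref{thm:upper} gives the upper bound.

The lower bound is Assouad's argument. Take $x_1,\dots,x_N$ and $h$ from
\eqref{eq:shatter}, and put $\beta=\frac13\sqrt{N/n}$. For $\tau\in\{0,1\}^N$, let
$X$ be uniform on these points. Given $X=x_i$, let $Y=h\tau_i$ with probability
$(1+\beta)/2$, and let $Y=h(1-\tau_i)$ otherwise.

Clipping $\widehat f$ to $[0,h]$ does not increase its risk. The class contains
the optimal predictor $x_i\mapsto h\tau_i$, and the excess risk of the clipped
estimator is $(\beta/N)\sum_i|\widehat f(x_i)-h\tau_i|$.

Suppose that $\tau$ and $\tau'$ differ only at $i$. The laws of the two samples
have Kullback--Leibler divergence
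\[
 \frac nN\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{3n\beta^2}N=\frac13.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. Hence
\[
 \E_\tau|\widehat f(x_i)-h\tau_i|+\E_{\tau'}|\widehat f(x_i)-h\tau_i'|\ge h/2.
\]
Averaging over $\tau$ shows that some distribution has expected excess risk at
least $\beta h/4=\frac h{12}\sqrt{N/n}$. Now apply \eqref{eq:shatter}.
\end{proof}

\end{document}
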